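\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\vt}{\vartheta}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\spn}{span}

\title{Parameter Estimation of Nonlinearly Parameterized Regressions without
Monotonicity or Interval Excitation: A Necessary and Sufficient Condition for
Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper deals with the on-line estimation of $\theta$ in the regression
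$y=\Omega\cS(\theta)$, in continuous or discrete time. The estimator of Ortega,
Gromov, Nu\~no, Pyrkin and Romero, and its successors, need a monotonicity or
algebraic invertibility property of $\cS$. They also need enough excitation to
identify all the entries of $\cS(\theta)$ as if they were independent. We remove
{\em both} requirements. For an {\em arbitrary} mapping $\cS$ we construct an
estimator, continuous in the data, whose individual parameter errors never increase.
Each error converges to zero {\em if and only if} the corresponding parameter is
stably identifiable. For continuous $\cS$ on a compact set this is ordinary
identifiability. No estimator that is continuous in the data and has a non-increasing
error converges under a weaker condition. Convergence is globally exponential for
analytic and semialgebraic mappings, and also under the hypotheses of the earlier
results. The general construction involves a global minimization. We show how to avoid
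solving it on-line for all semialgebraic mappings and for all Lipschitz mappings on a
box. The results are applied to a solar-heated house model, in a regime where the
regressor is not even interval exciting.
\end{abstract}

\section{Introduction and Literature Review}
\label{sec1}

The coefficients of a physical model are usually nonlinear functions of a smaller
number of physical constants. Estimating these constants leads to a factorizable
nonlinearly parameterized regression equation (NPRE)
\begin{equation}
\label{npre}
y=\Omega\,\cS(\theta),
\end{equation}
in continuous time (CT) or discrete time (DT). Here $y\in\R^n$ and
$\Omega\in\R^{n\times p}$ are measured, $\theta\in\R^q$ is unknown, and typically
$p>q$. Adaptive designs for nonlinear parameterizations have exploited convexity
\cite{ANN} or monotonicity \cite{LIU}, or have searched the parameter set under a
nonlinear persistency of excitation condition \cite{CAK,TYU}.

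Our starting point is the work of Ortega, Gromov, Nu\~no, Pyrkin and Romero \cite{ORT},
which is based on dynamic regressor extension and mixing (DREM) \cite{ARA}. They filter
\eqref{npre} to obtain $Y=\Phi\cS(\theta)$ with $\Phi\in\R^{p\times p}$, and multiply
by $\adj\Phi$ to obtain equations with the scalar regressor $\Delta=\det\Phi$. They
assume that, in suitable coordinates, $q$ entries of $\cS$ form a strongly monotone
mapping. Their main result \cite[Propositions 3 and 4]{ORT} is that the norm of the
parameter error is non-increasing in these coordinates, and tends to zero if $\Delta$
is not square integrable. The DT version needs, in addition, a global Lipschitz bound
and restrictions on the constants involved.

This result has since been improved twice. In \cite{WAN,ORA} the monotonicity
assumption is kept, and exponential convergence is obtained if $\Omega$ is
{\em interval exciting} (IE).\footnote{A matrix signal $\Omega$ is IE if its Gram
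matrix over some finite interval is positive definite. Equivalently, no constant
$x\neq0$ satisfies $\Omega x\equiv0$.} Glushchenko and Lastochkin \cite{GL}, also
under IE, replace monotonicity by the existence of an algebraic formula that recovers
$\theta$ from $q$ entries of $\cS(\theta)$. In CT they obtain exponential convergence
with element-by-element monotone errors. To our knowledge these are the strongest
results of this kind. They share two limitations.
\begin{enumerate}[{\bf L1}]
\item Some $q$ linear combinations of the entries of $\cS$ must determine $\theta$.
This fails, in every system of coordinates, for the injective mapping
$\col(\theta\cos\theta,\theta\sin\theta)$ on $[1,20]$.
\item IE of $\Omega$ is the identifiability condition of the {\em overparameterized}
model \cite{WAN}. It calls for $p$ independent measurements, although there are only
$q$ unknowns. For instance, if $\cS(\theta)=\col(\theta,\theta^3)$ and
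$\Omega\equiv[1\;\,1]$, one sample determines $\theta$, but $\Delta\equiv0$.
\end{enumerate}

Rank-deficient regressors are treated in \cite{GL2,CAO} for linear regressions. In the
nonlinear case, it is classical that an identifiable parameter is the unique global
minimizer of the least-squares cost; see \cite{YFO} for a recent use of this fact.
Until the data identify $\theta$, however, the minimizer is not unique, may depend
discontinuously on the data, and may move away from $\theta$. Ljung and Glad \cite{LG}
rearrange globally identifiable differential-algebraic models as linear regressions,
which involve derivatives of the signals and have their own excitation conditions.

We determine exactly when a convergent estimator with non-increasing error exists. The
following objectives are achieved, in CT and in DT.
\begin{enumerate}[{\bf O1}]
\item With {\em no assumption} on $\cS$ or on the excitation, every individual error is
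non-increasing, in the original coordinates.
\item Each parameter is recovered as soon as it is {\em stably identifiable}. This
condition is {\em necessary} for every estimator that is continuous in the data and
has a non-increasing error. For smooth embeddings of a compact set it is generically
met with $q+1$ scalar measurements, however large $p$ is.
\item Convergence is globally exponential under a H\"older form of this condition. The
latter follows from the hypotheses of \cite{ORT,WAN,ORA,GL}, and is automatic for
stably identifiable analytic or semialgebraic models.
\item The asymptotic effect of bounded noise in $y$ and $\Omega$ is the smallest
possible for such estimators, up to a constant factor in the noise level.
\end{enumerate}

Two modifications of the DREM procedure make this possible.
\begin{enumerate}[{\bf M1}]
\item The extension is applied to the augmented matrix $[-y\;\,\Omega]$, and candidate
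parameters are judged by a normalized residual.
\item Multiplication by the adjugate is replaced by a nonlinear mixing step. For each
coordinate, it compares how well the data are explained by parameters lying above, and
below, the current estimate.
\end{enumerate}
The price is computational. The mixing step is defined by a global minimization, and
the implementations that avoid it may scale badly with $q$.

Section~\ref{sec2} introduces the identifiability condition and proves its necessity.
The scalar regressions are generated in Section~\ref{sec3}. The main results are
Propositions~\ref{proct} and~\ref{prodt} of Section~\ref{sec4}. Section~\ref{sec5}
gives implementations without on-line optimization, Section~\ref{sec6} treats the
solar-heated house, and Section~\ref{sec7} lists open problems.

\medskip
\noindent{\bf Notation.} We write $|\cdot|$ for the Euclidean norm of a vector and the
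Frobenius norm of a matrix, and $|\cdot|_\infty$ for the maximum norm. We set
$[x]_+:=\max\{x,0\}$, $\bar q:=\{1,\dots,q\}$ and $\tilde\theta:=\hat\theta-\theta$.
The letter $\vt$ denotes a candidate value of $\theta$. In statements common to CT and
DT, time is denoted by $t$. CT data are continuous functions of time. A set is
{\em semialgebraic} if it is a finite Boolean combination of polynomial inequalities,
and a mapping is semialgebraic if its graph is. By the Tarski--Seidenberg theorem,
finite suprema and infima over semialgebraic families are again semialgebraic
\cite[Chapter 2]{BCR}.

\section{Stably Identifiable Factorizable Regressions}
\label{sec2}

In this section we specify the class of estimators under study, and find a condition
that all of them need.

\subsection{Problem formulation}

We consider \eqref{npre} with $\theta$ in a known set $\Theta\subseteq\R^q$, which may
be all of $\R^q$, and with a known mapping $\cS:\Theta\to\R^p$. No regularity is
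assumed unless stated. As in \cite{ORT}, the equation is taken to be exact.
Perturbations are considered in Subsection~\ref{subrob}. Define
\[
W:=[-y\;\;\Omega],\qquad s(\vt):=\col(1,\cS(\vt)),\qquad
v(\vt):=\frac{s(\vt)}{|s(\vt)|}.
\]
Then \eqref{npre} reads $Wv(\theta)\equiv0$, and we say that $\theta$ {\em generates}
the data $W$. Data generated by some element of $\Theta$ are called {\em admissible}.

\begin{definition}
\label{defest}
An {\em estimator} assigns, to all admissible data and each initial value
$\hat\theta(0)\in\R^q$, one or more trajectories $\hat\theta(\cdot)$.
\begin{enumerate}[(i)]
\item It is {\em continuous in the data} if the following holds. Let admissible data
$W^j$ converge to admissible data $W$, uniformly on bounded intervals, and let
$\hat\theta^j$ be corresponding trajectories with a common initial value. Then a
subsequence of $\hat\theta^j$ converges pointwise to a trajectory for $W$.
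\item It has {\em non-increasing error} in a seminorm $\|\cdot\|$ if
$\|\hat\theta(t)-\theta\|$ is non-increasing for every $\theta\in\Theta$, all data
generated by $\theta$, and every trajectory.
\end{enumerate}
\end{definition}

\begin{remark}
Nothing is assumed about the order or the structure of the estimator. Property (i)
holds for all difference equations, and all forward complete differential equations,
whose right-hand side is continuous and whose internal states have fixed initial values
\cite[Chapter II, Theorem 3.2]{HAR}. The estimators of \cite{ORT,ORA,GL} have both
properties, in the coordinates in which they are designed and for a suitable Euclidean
norm.
\end{remark}

\subsection{Key identifiability condition}

Fix data $W$ generated by $\theta$. Let $\cK:=\bigcap_t\ker W(t)$, let $\Pi$ be the
orthogonal projector onto $\cK^\perp$, and define
\[
d(\vt):=|\Pi v(\vt)|,\qquad
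\mu_i(\eps):=\sup\{|\vt_i-\theta_i|:\ \vt\in\Theta,\ d(\vt)\le\eps\}.
\]
Clearly $d(\vt)=0$ if and only if $\vt$ also generates $W$. More generally, $d(\vt)$
bounds the relative change of the data that makes $\vt$ the true parameter. Indeed, the
rank-one correction used in backward error analysis \cite{RG},
\begin{equation}
\label{back}
W^\vt:=W\,[I-v(\vt)v^\top(\vt)],
\end{equation}
is generated by $\vt$ and, since $W=W\Pi$, satisfies
\begin{equation}
\label{back2}
|W^\vt(t)-W(t)|=|W(t)v(\vt)|\le|W(t)|\,d(\vt).
\end{equation}

\begin{definition}
\label{defsi}
The parameter $\theta_i$ is {\em identifiable} if $\mu_i(0)=0$. It is {\em stably
identifiable} (SI) if $\mu_i(\eps)\to0$ as $\eps\downarrow0$. It is SI {\em with
exponent} $\beta>0$ if $\mu_i(\eps)=O(\eps^\beta)$ as $\eps\downarrow0$. The vector
$\theta$ has one of these properties if all its entries do.
\end{definition}

In words, a parameter is SI if every candidate that almost explains the data gives
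almost the right value for it. For the whole vector, this is well-posedness in the
sense of Tykhonov \cite{DZ} of the minimization of $d$. The next lemma shows how to
check the condition.

\begin{lemma}
\label{lemsi}
\begin{enumerate}[(i)]
\item If $\Theta$ is compact and $\cS$ is continuous, then $\theta_i$ is SI if and only
if it is identifiable.
\item Let $\Omega$ be IE. Assume that, for some $a>0$, we have
$|\vt-\theta|\le a|\cS(\vt)-\cS(\theta)|$ whenever the right-hand side is small enough.
Then $\theta$ is SI with exponent $1$.
\item Let $\theta$ be SI and let $\cS$ be differentiable at $\theta$, with Jacobian
$J\in\R^{p\times q}$. If the $n\times q$ signal $\Omega J$ is IE, then $\theta$ is SI
with exponent $1$.
\item Let $\theta$ be SI and interior to $\Theta$, and let $\cS$ be real analytic near
$\theta$. Then $\theta$ is SI with some exponent.
\item Let $\Theta$ and $\cS$ be semialgebraic. There is an integer $D$, depending only
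on $\Theta$ and $\cS$, such that every SI parameter $\theta_i$ is SI with exponent
$1/D$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) SI always implies identifiability. Conversely, if $d(\vt^j)\to0$, every cluster
point $\vt$ of the sequence satisfies $d(\vt)=0$, hence $\vt_i=\theta_i$. By
compactness, $\vt^j_i\to\theta_i$.

(ii) Since $W\col(x_0,x)=\Omega[x-x_0\cS(\theta)]$, we always have
\begin{equation}
\label{kernel}
\cK=\spn\{s(\theta)\}\oplus\{\col(0,x):\ \Omega x\equiv0\}.
\end{equation}
Under IE, therefore, $d(\vt)$ is the sine of the angle between $s(\vt)$ and
$s(\theta)$. Put $\delta:=|\cS(\vt)-\cS(\theta)|$. Keeping in Lagrange's identity only
the minors that contain the first coordinate gives
\[
d(\vt)\ge\frac{\delta}{|s(\theta)|\,|s(\vt)|}
\ge\frac{\delta}{|s(\theta)|\,(|s(\theta)|+\delta)}.
\]
Thus $\delta\le2|s(\theta)|^2d(\vt)$ whenever $2|s(\theta)|d(\vt)\le1$, and the claim
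follows.

(iii) We have $\Pi s(\vt)=\Pi\col(0,J(\vt-\theta))+o(|\vt-\theta|)$. The linear term is
injective, because $\col(0,Jx)\in\cK$ means $\Omega Jx\equiv0$. Hence
$d(\vt)\ge a|\vt-\theta|$ near $\theta$, for some $a>0$. By SI, all points with small
$d$ lie in this neighborhood.

(iv) The function $d^2$ is analytic near $\theta$ and has an isolated zero there. The
\L{}ojasiewicz inequality \cite[Section 6]{BM} then gives
$d(\vt)\ge a|\vt-\theta|^{1/\beta}$ near $\theta$, for some $a,\beta>0$. We conclude as
in (iii).

(v) For each $i$, $w=\min\{1,\mu_i(\eps)\}$ is a semialgebraic function of
$(\eps,\theta,\Pi)$. Its graph is described by the signs of finitely many polynomials.
Let $D$ bound the sum of their degrees for all $i$. Fix $(\theta,\Pi)$, and let
$H(\eps,w)$ be the product of those polynomials that do not become identically zero.
The graph of $\eps\mapsto w$ has empty interior, so $H$ vanishes on it. After division
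by a power of $\eps$ we may assume $H(0,\cdot)\not\equiv0$. If $\theta_i$ is SI then
$w\to0$ with $\eps$. Hence there are $a,a'>0$ such that, for small $\eps>0$,
\[
a\,w^D\le|H(0,w)|=|H(0,w)-H(\eps,w)|\le a'\eps. \qedhere
\]
\end{proof}

\begin{remark}
\label{remold}
The hypotheses of \cite{ORT,WAN,ORA,GL} all fall under item (ii), in the coordinates
used in those papers. If $Q\cS$ is strongly monotone for a constant matrix $Q$, the
Cauchy--Schwarz inequality gives the bound required there. The bound also holds if
$\cS$ has a left inverse that is Lipschitz near $\cS(\theta)$, as in \cite{GL}.
Finally, each excitation condition of \cite{ORT} implies $\Delta\not\equiv0$. This
implies IE because, with the filters started at zero, $\Omega x\equiv0$ gives
$\Phi x\equiv0$.
\end{remark}

\begin{remark}
\label{remgen}
SI is much weaker than IE, as a standard dimension count \cite{SYC} shows. Let $\Theta$
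be compact. Let $\cS$ be $C^1$ near $\Theta$ and injective on $\Theta$, with Jacobian
$J$ of rank $q$ at $\theta$. The pairs $(\vt,A)$ with $A\in\R^{(q+1)\times p}$,
$\cS(\vt)\ne\cS(\theta)$ and $A[\cS(\vt)-\cS(\theta)]=0$ form a $C^1$ manifold of
dimension $(q+1)p-1$. Its projection on the space of matrices has measure zero. Also,
$AJ$ has rank $q$ for almost all $A$. By items (i) and (iii), almost every choice of
$q+1$ regressor rows makes $\theta$ SI with exponent $1$. IE needs at least $p$ rows.
\end{remark}

\subsection{Necessity of the condition}

\begin{proposition}
\label{pronec}
Consider an estimator that is continuous in the data and has non-increasing error in a
seminorm $\|\cdot\|$. Let $\theta$ generate $W$, and assume $\|\tilde\theta(t)\|\to0$
along all trajectories for $W$. Then every sequence $\vt^j\in\Theta$ satisfies
\[
d(\vt^j)\to0\ \Rightarrow\ \|\vt^j-\theta\|\to0 .
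\]
In particular, $\theta$ is SI if $\|\cdot\|$ is a norm, and $\theta_i$ is SI if
$\|x\|=|x_i|$.
\end{proposition}

\begin{proof}
Suppose $d(\vt^j)\to0$ and $\delta_j:=\|\vt^j-\theta\|\ge\delta>0$. Put
$\xi^j:=(\vt^j-\theta)/\delta_j$. Modulo the kernel of the seminorm the unit sphere is
compact, so we may assume $\|\xi^j-\xi\|\to0$ for some $\xi$. Let $\hat\theta^j$ be a
trajectory for the data $W^{\vt^j}$ of \eqref{back}, with initial value
$\theta+\delta\xi$. These data are generated by $\vt^j$, so
\[
\|\hat\theta^j(t)-\vt^j\|\le\|\delta\xi-\delta_j\xi^j\|
\le\delta_j-\delta+\delta\|\xi-\xi^j\| .
\]
By the triangle inequality, $\|\hat\theta^j(t)-\theta\|\ge\delta-\delta\|\xi-\xi^j\|$
for all $t$. By \eqref{back2}, $W^{\vt^j}\to W$ uniformly on bounded intervals. A
subsequence of $\hat\theta^j$ therefore converges to a trajectory for $W$ with
$\|\tilde\theta(t)\|\ge\delta$ for all $t$. This is a contradiction.
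\end{proof}

\begin{remark}
On unbounded sets SI is stronger than identifiability. Take $\Theta=\R$ and
$\cS(\theta)=\col(\theta,\theta^3)$, the mapping of the indirect pole-placement example
in \cite{ORT}. For $\Omega\equiv[1\;\,1]$, the function $d$ has a single zero and stays
away from zero at infinity, so $\theta$ is SI. For $\Omega\equiv[1\;\,0]$, the parameter
is identifiable but $d(\vt)\to0$ at infinity. Indeed, an arbitrarily small negative
second entry of $\Omega$ creates distant solutions, from which the estimate is not
allowed to move away.
\end{remark}

\section{Generation of Scalar Regressions via Nonlinear Mixing}
\label{sec3}

In this section we derive $q$ decoupled scalar equations from \eqref{npre}, without
using the adjugate of the extended regressor.

\subsection{Regressor extension}

Let $\bar W:=W/\max\{1,|W|\}$. Fix $\lambda>0$ and $\alpha\in(0,1)$, set $M(0)=0$, and
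define
\begin{align}
\label{extct}
\dot M(t)&=\lambda e^{-\lambda t}\,\bar W^\top(t)\bar W(t)&&\text{in CT},\\
\label{extdt}
M(k+1)&=M(k)+(1-\alpha)\alpha^k\,\bar W^\top(k)\bar W(k)&&\text{in DT}.
\end{align}
This is Kreisselmeier's extension \cite{KRE}, with the integrable weight used in
\cite{GL}. The weights have total mass one, so $M$ stays in the compact set
$\cM:=\{M=M^\top:0\le M\le I\}$. Define the normalized residual
\[
r(M,\vt):=\sqrt{v^\top(\vt)Mv(\vt)}\in[0,1].
\]

\begin{lemma}
\label{lemext}
If $\theta$ generates $W$, then $r(M(t),\theta)=0$ for all $t$. Moreover, there are
$T<\infty$ and $c>0$ such that, for all $t\ge T$, $\ker M(t)=\cK$ and
\begin{equation}
\label{lower}
r(M(t),\vt)\ge c\,d(\vt),\qquad\forall\vt\in\Theta .
\end{equation}
\end{lemma}

\begin{proof}
We have $\ker M(t)=\bigcap_{\tau<t}\ker W(\tau)$, which contains $v(\theta)$. These
subspaces are nested and their intersection is $\cK$. Hence they equal $\cK$ from some
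finite time $T$ on. Consequently, $M(t)\ge M(T)\ge c^2\Pi$ for some $c>0$ and all
$t\ge T$.
\end{proof}

The constants $T$ and $c$ appear only in the analysis. No estimator below needs to know
them.

\subsection{Mixing}

Choose a continuous, strictly increasing function $\omega:\R_{\ge0}\to\R_{\ge0}$ with
$\omega(0)=0$. We say that $\omega$ {\em dominates} the exponent $\beta$ if
$\omega(r)/r^\beta\to\infty$ as $r\downarrow0$. For example, $\sqrt r$ dominates the
exponent $1$, and
\begin{equation}
\label{univ}
\omega(r)=\frac1{\ln(1+1/r)}
\end{equation}
dominates {\em every} exponent. For $i\in\bar q$, $z\in\R$ and $M\in\cM$, define
\begin{equation}
\label{mix}
F_i^\pm(z,M):=\inf_{\vt\in\Theta}
\Big\{[\pm(\vt_i-z)]_++(1+|z|)\,\omega\big(r(M,\vt)\big)\Big\},
\qquad F_i:=F_i^+-F_i^- .
\end{equation}
The functions $F_i$ depend only on $\Theta$, $\cS$ and $\omega$.

\begin{proposition}
\label{promix}
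The function $F_i$ is continuous on $\R\times\cM$, and is globally Lipschitz in $z$
uniformly in $M$. If $\theta$ generates $W$, the following statements hold.
\begin{enumerate}[(i)]
\item For all $z$ and $t$ we have the scalar regression
\begin{equation}
\label{scalar}
F_i(z,M(t))=\Delta_i(z,t)\,(\theta_i-z),\qquad0\le\Delta_i(z,t)\le1 .
\end{equation}
\item If $\theta_i$ is SI, then for each $e>0$ there is $\chi>0$ such that
$|F_i(z,M(t))|\ge\chi$ whenever $t\ge T$ and $|z-\theta_i|\ge e$.
\item If $\theta_i$ is SI with an exponent dominated by $\omega$, there are
$\sigma\in(0,1]$ and $e_0>0$ such that, for $t\ge T$,
\[
\Delta_i(z,t)\ge\sigma\ \text{ for all }z\in\R,\qquad
\Delta_i(z,t)=1\ \text{ if }|z-\theta_i|\le e_0 .
\]
\end{enumerate}
\end{proposition}

\begin{proof}
The functions under the infimum in \eqref{mix} are non-negative and Lipschitz in $z$,
with the common constant $1+\omega(1)$. For bounded $z$ they are also equicontinuous in
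$M$, because $|r(M,\vt)-r(M',\vt)|\le|M-M'|^{1/2}$ and $\omega$ is uniformly continuous
on $[0,1]$. Both properties pass to the infimum.

By symmetry, it suffices to prove (i)--(iii) for $z\le\theta_i$. We set
$\Delta_i(\theta_i,t):=1$.

(i) The choice $\vt=\theta$ gives $F_i^-=0$ and $0\le F_i^+\le\theta_i-z$. This proves
\eqref{scalar} and shows that $F_i=F_i^+$.

(ii) Take $\eps>0$ with $\mu_i(\eps)\le e/2$. If $d(\vt)\le\eps$, the first term in
$F_i^+$ is at least $e/2$. Otherwise, by \eqref{lower}, the second term is at least
$\omega(c\eps)$. So we may take $\chi=\min\{e/2,\omega(c\eps)\}$.

(iii) By domination, there is $\eps_0>0$ such that $\mu_i(\eps)\le\omega(c\eps)$ for
$0\le\eps\le\eps_0$. Put $e_0:=\omega(c\eps_0)$. If $d(\vt)\le\eps_0$, then
\[
\omega\big(r(M(t),\vt)\big)\ge\omega(c\,d(\vt))\ge\mu_i(d(\vt))\ge|\vt_i-\theta_i|,
\]
so the sum in $F_i^+$ is at least $(\vt_i-z)+|\vt_i-\theta_i|\ge\theta_i-z$. If
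$d(\vt)>\eps_0$, the sum is at least $(1+|z|)e_0$. Hence
\[
F_i(z,M(t))\ge\min\{\theta_i-z,\ (1+|z|)e_0\}.
\]
Since $\theta_i-z\le(1+|\theta_i|)(1+|z|)$, the claim holds with
$\sigma=\min\{1,e_0/(1+|\theta_i|)\}$.
\end{proof}

\begin{remark}
The functions \eqref{mix} are one-sided variants of the Pasch--Hausdorff envelope, and
the proof of (iii) is an exact penalty argument; see \cite{RW} for both notions. One
may view $F_i$ as a continuous substitute for the step from $z$ to the interval of
values of $\vt_i$ compatible with the data. Such intervals are familiar from
set-membership estimation \cite{JW}.
\end{remark}

\section{Convergence Analysis of the Estimators}
\label{sec4}

We can now state the main results, first in CT and then in DT. Afterwards we analyze
the effect of noise.

\subsection{Continuous-time case}

\begin{proposition}
\label{proct}
Consider the CT NPRE \eqref{npre}, with arbitrary $\Theta$ and $\cS$. Define the
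estimator by \eqref{extct}, \eqref{mix} and
\begin{equation}
\label{estct}
\dot{\hat\theta}_i(t)=\gamma F_i\big(\hat\theta_i(t),M(t)\big),\qquad i\in\bar q,
\end{equation}
with $\gamma>0$. Its solutions are unique and defined for all $t\ge0$, and it is
continuous in the data. For each $i\in\bar q$ it has the following properties.
\begin{enumerate}[{\bf P1}]
\item The error $|\tilde\theta_i|$ is non-increasing. In particular, all states of the
estimator are bounded.
\item The error $\tilde\theta_i$ tends to zero for all initial estimates {\em if and
only if} $\theta_i$ is SI.
\item If $\theta_i$ is SI with an exponent dominated by $\omega$, then
\[
|\tilde\theta_i(t)|\le e^{-\gamma\sigma(t-T)}|\tilde\theta_i(0)|,\qquad t\ge T,
\]
where $\sigma$ and $T$ do not depend on the initial estimate. Moreover, after a finite
time $\dot{\tilde\theta}_i=-\gamma\tilde\theta_i$, whatever the level of excitation.
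\end{enumerate}
\end{proposition}

\begin{proof}
By Proposition~\ref{promix}, the right-hand side of \eqref{estct} is continuous and
globally Lipschitz in $\hat\theta_i$. This gives existence and uniqueness. Since $\cM$
is compact, it also gives a bound $|F_i(z,M)|\le C(1+|z|)$. Let $W^j\to W$ uniformly on
bounded intervals. Then $M^j\to M$ in the same sense. Solutions with a common initial
value are uniformly bounded and equicontinuous on bounded intervals. The
Arzel\`a--Ascoli theorem, followed by passage to the limit in the integral form of
\eqref{estct}, proves continuity in the data.

By \eqref{scalar}, the error equation is
\begin{equation}
\label{err}
\dot{\tilde\theta}_i=-\gamma\,\Delta_i(\hat\theta_i,t)\,\tilde\theta_i .
\end{equation}

\noindent[Proof of {\bf P1}] This follows from $\Delta_i\ge0$ and $M\in\cM$.

\noindent[Proof of {\bf P2}] Let $\theta_i$ be SI, and let $e$ be the limit of
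$|\tilde\theta_i|$. If $e>0$, Proposition~\ref{promix}(ii) gives
$\frac{d}{dt}|\tilde\theta_i|\le-\gamma\chi$ for all $t\ge T$, which is impossible. The
converse is Proposition~\ref{pronec}.

\noindent[Proof of {\bf P3}] The bound follows from \eqref{err}, {\bf P1} and
$\Delta_i\ge\sigma$. It implies $|\tilde\theta_i|\le e_0$ after a finite time, and from
then on $\Delta_i=1$.
\end{proof}

\begin{remark}
By Proposition~\ref{pronec}, the estimator \eqref{estct} converges on all data on which
{\em any} estimator with the two properties of Definition~\ref{defest}, for some norm,
converges globally. With the choice \eqref{univ}, Lemma~\ref{lemsi} and
Remark~\ref{remold} give global exponential convergence under the hypotheses of
\cite{ORT,WAN,ORA,GL}. They also give it for every SI parameter vector of a
semialgebraic model, and for every interior SI parameter vector of an analytic model,
even where the Jacobian of $\cS$ is singular.
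\end{remark}

\subsection{Discrete-time case}

\begin{proposition}
\label{prodt}
Consider the DT NPRE \eqref{npre}, with arbitrary $\Theta$ and $\cS$. Define the
estimator by \eqref{extdt}, \eqref{mix} and
\begin{equation}
\label{estdt}
\hat\theta_i(k+1)=\hat\theta_i(k)+\gamma F_i\big(\hat\theta_i(k),M(k)\big),
\qquad i\in\bar q,
\end{equation}
with $\gamma\in(0,1]$. It is continuous in the data and has Properties {\bf P1} and
{\bf P2}. If $\theta_i$ is SI with an exponent dominated by $\omega$, then
\[
|\tilde\theta_i(k)|\le(1-\gamma\sigma)^{k-T}|\tilde\theta_i(0)|,\qquad k>T .
\]
If, in addition, $\gamma=1$, the error is exactly zero after finitely many steps.
\end{proposition}

\begin{proof}
Each $\hat\theta_i(k)$ is a continuous function of finitely many samples. By
\eqref{scalar},
\[
\tilde\theta_i(k+1)=\big[1-\gamma\Delta_i(\hat\theta_i(k),k)\big]\tilde\theta_i(k).
\]
The factor lies in $[0,1]$, which proves {\bf P1}. Let $\theta_i$ be SI. If
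$|\tilde\theta_i|$ had a positive limit, Proposition~\ref{promix}(ii) would make it
decrease by at least $\gamma\chi$ at every step $k\ge T$, which is impossible. Together
with Proposition~\ref{pronec}, this proves {\bf P2}. The exponential bound follows from
$\Delta_i\ge\sigma$. Once $|\tilde\theta_i|\le e_0$, the factor equals $1-\gamma$.
\end{proof}

\begin{remark}
In contrast with \cite[Proposition 4]{ORT} and \cite[Proposition 2]{ORA}, no Lipschitz
condition is needed, and the admissible gains do not depend on $\cS$.
\end{remark}

\subsection{Perturbed data}
\label{subrob}

We now allow errors in both $y$ and $\Omega$. They may include the transients of the
filters used to derive the regression.

\begin{proposition}
\label{prorob}
Let $\theta$ generate $W$, and let $T$, $c$ and $\mu_i$ refer to $W$. Run the estimator
\eqref{estct} or \eqref{estdt} on the data $W+E$, where $|E(t)|\le\eps$ for all $t$ and
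$\eps>0$. Then
\[
\limsup_{t\to\infty}|\tilde\theta_i(t)|\le\mu_i(3\eps/c).
\]
\end{proposition}

\begin{proof}
We may assume that $z_\pm:=\theta_i\pm\mu_i(3\eps/c)$ are finite. Fix $t\ge T$, and let
$r_E(\vt)$ be the residual computed from the perturbed data. The residual is a weighted
$L_2$ (or $\ell_2$) norm of $\bar Wv(\vt)$, with total weight at most one. The map
$W\mapsto\bar W$ is the projection onto a ball, hence non-expansive. Therefore
$|r_E(\vt)-r(M(t),\vt)|\le\eps$.

Let $\mathcal N:=\{\vt\in\Theta:r_E(\vt)\le2\eps\}$. By \eqref{lower}, every
$\vt\in\mathcal N$ has $d(\vt)\le3\eps/c$, so $\vt_i\in[z_-,z_+]$. Since
$r_E(\theta)\le\eps$,
\[
\omega_*:=\inf_\Theta\omega(r_E)=\inf_{\mathcal N}\omega(r_E)\le\omega(\eps).
\]
Put $G^\pm:=F_i^\pm-(1+|z|)\omega_*\ge0$, so that $F_i=G^+-G^-$. Restricting the infima
to $\mathcal N$ gives $G^+\le[z_+-z]_+$ and $G^-\le[z-z_-]_+$. Thus
\[
-[z-z_-]_+\le F_i\le[z_+-z]_+ .
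\]
It follows that, after time $T$, the estimate cannot leave the interval $[z_-,z_+]$.
In DT it cannot jump over it either, because $\gamma\le1$.

For $z<z_-$ we have $G^-=0$. Treating $\vt\in\mathcal N$ and $\vt\notin\mathcal N$
separately, we obtain
\[
F_i=G^+\ge\min\{z_--z,\ \omega(2\eps)-\omega(\eps)\}.
\]
The symmetric bound holds for $z>z_+$. Hence the distance from $\hat\theta_i$ to
$[z_-,z_+]$ decreases to zero.
\end{proof}

\begin{remark}
The bound is sharp up to the constant $3/c$. Suppose $|W|\le\bar w$, and take any $\vt$
with $d(\vt)\le\eps/\bar w$. By \eqref{back2}, $W^\vt$ is an allowed perturbation of
$W$. On these data, an estimator with non-increasing error that starts at $\vt$ stays
there. Its worst-case asymptotic error is therefore at least $\mu_i(\eps/\bar w)$.
\end{remark}

\begin{remark}
\label{remforget}
The weight in \eqref{extct} makes the estimator less and less sensitive to new data.
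One may use instead the filter $\dot M=-\lambda M+\lambda\bar W^\top\bar W$, $M(0)=0$.
Then {\bf P1} is unchanged. The convergence and robustness proofs above apply whenever
$M(t)\ge c^2\Pi$ for large $t$, which asks for persistent excitation on $\cK^\perp$
only.
\end{remark}

\section{Implementation without On-line Optimization}
\label{sec5}

Evaluating \eqref{mix} as written means solving a global minimization problem. In the
first two subsections we avoid this, for two large classes of mappings, and keep the
necessary and sufficient condition {\bf P2}. In the third we give an explicit
determinantal formula that works under a stronger, but generic, condition.

\subsection{Semialgebraic mappings: a closed-form estimator}

This class contains all polynomial and rational parameterizations, and hence all the
examples of \cite{ORT}. By a {\em closed form} we mean a finite expression
\begin{equation}
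\label{closed}
\hat f=\frac{\sum_l\phi_l\,g_l}{\sum_l\phi_l},\qquad
g_l=c_l\left|\frac{A_l}{B_l}\right|^{1/k_l},\qquad
\phi_l=\prod_j[P_{lj}]_+ .
\end{equation}
Here $A_l$, $B_l$, $P_{lj}$ are polynomials, $c_l$ are constants and $k_l$ are positive
integers. Terms with $\phi_l=0$ are omitted, $B_l\neq0$ in the remaining ones, and
$\hat f:=0$ if no term remains.

\begin{lemma}
\label{lemclosed}
Let $f$ be a continuous semialgebraic function on a semialgebraic set
$Z\subseteq\R^m$. There is a closed form $\hat f$, continuous on $Z$, that has the same
sign as $f$ and satisfies $\frac12|f|\le|\hat f|\le|f|$.
\end{lemma}

\begin{proof}
We begin with the classical Newton polygon estimate of a root. The graph of $f$ is
described by the signs of finitely many polynomials $H(x,w)=\sum_{k=0}^Ka_k(x)w^k$. Fix
$x\in Z$ with $w:=f(x)\ne0$. The fiber of the graph over $x$ is a single point. Hence
one of the polynomials $H(x,\cdot)$ is not identically zero and vanishes at $w$. Its
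terms sum to zero, so the largest in modulus is at most $K$ times the second largest.
If $j<k$ are the indices of these two terms, then $a_j(x)a_k(x)\ne0$ and
\[
\frac1K\le\frac1{|w|}\left|\frac{a_j(x)}{a_k(x)}\right|^{1/(k-j)}\le K .
\]
Multiply this radical by $\pm(3/2)^\kappa$, with a suitable sign and a suitable integer
$\kappa$ bounded in terms of $K$. We obtain a value $g$ with $\frac12<g/w<1$.

There is thus a finite list of functions $g_l$, of the form in \eqref{closed}, such
that the sets
\[
O_l:=\{x\in Z:\ B_l(x)\ne0,\ f(x)\ne0,\ \tfrac12<g_l(x)/f(x)<1\}
\]
cover $\{f\ne0\}$. Each $O_l$ is semialgebraic and relatively open in $Z$. It is
therefore the intersection of $Z$ with the open semialgebraic set
$\R^m\setminus\overline{Z\setminus O_l}$. By the finiteness theorem
\cite[Theorem 2.7.2]{BCR}, every open semialgebraic set is a finite union of sets
$\{P_1>0,\dots,P_J>0\}$, where the $P_j$ are polynomials. Repeating $g_l$ once for each
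such set, we obtain weights $\phi_l$ with two properties on $Z$. First,
$\sum_l\phi_l>0$ exactly where $f\ne0$. Second, $B_l\ne0$ and $\frac12<g_l/f<1$
wherever $\phi_l>0$.

The required bounds follow, since \eqref{closed} is a convex combination. Each product
$\phi_lg_l$, extended by zero, is continuous because $|\phi_lg_l|\le\phi_l|f|$. Hence
$\hat f$ is continuous where $f\ne0$. At the zeros of $f$, continuity follows from
$|\hat f|\le|f|$.
\end{proof}

\begin{proposition}
\label{proclosed}
Let $\Theta$ and $\cS$ be semialgebraic. There are closed forms $\hat F_i(z,M)$,
depending only on $\Theta$ and $\cS$, with the following property. The estimators
\eqref{estct} and \eqref{estdt}, with $\hat F_i$ in place of $F_i$, are continuous in
the data. All their solutions satisfy {\bf P1}, {\bf P2} and the bound of
Proposition~\ref{prorob}. Whenever $\theta_i$ is SI, its estimate converges globally
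and exponentially.
\end{proposition}

\begin{proof}
Take $D$ from Lemma~\ref{lemsi}(v) and $\omega(r)=r^{1/(D+1)}$, which dominates the
exponent $1/D$. Then $F_i$ is continuous and semialgebraic on $\R\times\cM$. Let
$\hat F_i$ be given by Lemma~\ref{lemclosed}. It is continuous with linear growth in
$z$. Hence CT solutions exist for all time, and the Arzel\`a--Ascoli argument still
applies. The remaining arguments used only the sign of $F_i$ and upper and lower bounds
on $|F_i|$. The sign and the upper bounds are unchanged, and the lower bounds are
halved. In particular, the exponential estimates hold with $\sigma/2$ in place of
$\sigma$.
\end{proof}

\begin{remark}
The formula is derived once, off-line, and serves for all regressors and all values of
$\theta$. Its derivation relies on quantifier elimination, and we claim no useful bound
on its length. It is unlikely to be short in general, since \eqref{npre} with quadratic
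$\cS$ can encode any system of quadratic equations.
\end{remark}

\subsection{Lipschitz mappings: one evaluation per sample}

Let $\Theta$ be a compact box, and assume $|\cS(\vt)-\cS(\vt')|\le L|\vt-\vt'|_\infty$
on $\Theta$, with $L$ known. We work in DT. For CT data it suffices to sample $M(t)$
periodically. The estimator stores a box with corners $\underline\theta$ and
$\overline\theta$, initially equal to $\Theta$, and operates in rounds $j=1,2,\dots$
Let $\nu_j$ be the largest number $\nu\in\{1,2,4,\dots\}$ such that $\nu^{q+1}$ divides
$j$.

In round $j$, let $w$ be the longest side of the current box and put $h:=w/(2\nu_j)$.
Divide the box into $\nu_j^q$ congruent cells, $\nu_j$ along each axis. At each sampling
instant $k$ visit the center $g$ of {\em one} cell, and compute
\[
\pi(g):=\nu_j\,[r(M(k),g)-Lh]_+ .
\]
When all centers have been visited, set
\begin{equation}
\label{scan}
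\overline\theta_i\leftarrow
\min\Big\{\overline\theta_i,\ \max_g\,[g_i+h-\pi(g)]\Big\},\qquad
\underline\theta_i\leftarrow
\max\Big\{\underline\theta_i,\ \min_g\,[g_i-h+\pi(g)]\Big\},
\end{equation}
and replace $\hat\theta$ by its projection onto the new box. The extrema over $g$ are
accumulated during the round. Thus only $M$, the counters and $O(q)$ further numbers
are stored.

\begin{proposition}
\label{proscan}
This estimator is continuous in the data and has Property {\bf P1}. The error
$\tilde\theta_i$ tends to zero for all initial estimates if and only if $\theta_i$ is
identifiable. If $\theta$ is SI with exponent $1$, then $\tilde\theta(k)$ tends to zero
exponentially in $k$.
\end{proposition}

\begin{proof}
The schedule is fixed and all operations are continuous, which gives continuity in the
data. Since $|s|\ge1$, $v$ is the projection of $s$ onto the unit ball. Hence
$r(M,\cdot)=|M^{1/2}v(\cdot)|$ is $L$-Lipschitz in the maximum norm.

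If $\theta$ is in the current box, some center satisfies $|g-\theta|_\infty\le h$. For
this center $r(M(k),g)\le Lh$, so $\pi(g)=0$. By \eqref{scan}, $\theta$ is in the new
box. Projection onto a box that contains $\theta$ increases no individual error, which
proves {\bf P1}. Necessity of identifiability follows from Proposition~\ref{pronec}.

Let $\theta_i$ be identifiable, hence SI by Lemma~\ref{lemsi}(i). Let $w_0$ be the
longest side of $\Theta$. Given $e>0$, take $\eps>0$ with $\mu_i(\eps)\le e$, and
consider a round that starts after time $T$. If $|g_i-\theta_i|>e$, then by
\eqref{lower}
\[
\pi(g)\ge\nu_jc\eps-Lw_0/2\ge w_0\ge|g_i-\theta_i|,
\]
provided $\nu_j$ is large enough. In that case $|g_i-\theta_i|-\pi(g)\le e$ for all
centers, and both new bounds lie within $e+w_0/(2\nu_j)$ of $\theta_i$. The sequence
$\nu_j$ is unbounded and the boxes are nested, so $\tilde\theta_i\to0$.

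Finally, let the exponent be $1$. Since $\Theta$ is bounded, there is $a>0$ such that
$r(M(k),\vt)\ge a|\vt-\theta|_\infty$ on $\Theta$ for $k\ge T$. Fix a power of two
$\nu_*\ge\max\{1/a,\,2(1+L/a)\}$. In a round that starts after $T$ and has
$\nu_j\ge\nu_*$, we have $\pi(g)\ge|g-\theta|_\infty-Lh/a$. The new sides are then at
most $2h(1+L/a)\le w/2$. The inequality $\nu_j\ge\nu_*$ holds whenever $\nu_*^{q+1}$
divides $j$. On the other hand, the first $J$ rounds take at most
\[
\sum_{l\ge0}\frac{J}{2^{(q+1)l}}\,2^{ql}=2J
\]
samples. Hence the longest side has been halved at least $m-T-1$ times after
$2m\nu_*^{q+1}$ samples.
\end{proof}

\begin{remark}
Discarding cells by means of guaranteed bounds goes back to Lipschitz optimization
\cite{SHU} and set inversion \cite{JW}, and shrinking parameter regions appear in
\cite{CAK}. The schedule $\nu_j$ is in the spirit of the universal restart strategy of
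\cite{LSZ}. It gives an exponential rate without knowledge of the constant $a$. The
guaranteed rate is of order $\nu_*^{-(q+1)}$, so the scheme is meant for small $q$.
\end{remark}

\subsection{Rational mappings: a determinantal formula}

Limitation {\bf L2} can also be overcome with determinants alone. We use a lifting to
tensor powers, known from the static problem of intersecting a variety with a subspace
\cite{BOU,JLV}. For $N\ge1$, let
\[
\cV_N:=\spn\{s(\vt)^{\otimes N}:\ \vt\in\Theta\},
\]
and let the columns of $B$ be a basis of $\cV_N$. Let the vector $b$ and the matrix $C$
select entries of a tensor in such a way that $b^\top s^{\otimes N}=1$ and
$Cs^{\otimes N}=\cS$. Define
\[
\Psi:=B^\top(M\otimes I+bb^\top)B,\qquad
\Delta^{[N]}:=\det\Psi,\qquad
\cY^{[N]}:=CB\,\adj(\Psi)\,B^\top b .
\]
These are polynomial functions of $M$, so no further states are needed.

\begin{proposition}
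\label{prodet}
\begin{enumerate}[(i)]
\item If $Ms(\theta)=0$, then $\cY^{[N]}=\Delta^{[N]}\cS(\theta)$.
\item Along \eqref{extct} or \eqref{extdt}, $\Delta^{[N]}$ is non-decreasing. It is
positive for $t\ge T$ if and only if
\begin{equation}
\label{dimone}
\dim(\cV_N\cap\cK^{\otimes N})=1 .
\end{equation}
This holds for every $N$ if $\Omega$ is IE.
\item Let $\Theta$ be open and $\cS$ rational. There is $N$, depending only on $\cS$,
with the following property. For almost all
$(\theta,A)\in\Theta\times\R^{(q+1)\times p}$, condition \eqref{dimone} holds whenever
each row of $A$ occurs, at some time, as a row of $\Omega$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Write $s(\theta)^{\otimes N}=Bx$. Then $\Psi x=B^\top b$. Multiply this equation by
$CB\adj(\Psi)$.

(ii) The matrix $\Psi$ is positive semidefinite and non-decreasing, so its determinant
is non-decreasing. It is singular if and only if some nonzero $Z\in\cV_N$ satisfies
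$(M\otimes I)Z=0$ and $b^\top Z=0$. As $Z$ is a symmetric tensor, the first equation
means $Z\in(\ker M)^{\otimes N}$. The space $\cV_N\cap\cK^{\otimes N}$ contains
$s(\theta)^{\otimes N}$, on which $b^\top$ does not vanish. This gives the criterion
\eqref{dimone}. Under IE, $\dim\cK=1$ by \eqref{kernel}.

(iii) Let $X$ be the Zariski closure of the points $[s(\vt)]$ in complex projective
$p$-space. It is irreducible, of dimension at most $q$. Choose $\theta$ such that
$x:=[s(\theta)]$ is a smooth point of $X$. The rows of $W_A:=[-A\cS(\theta)\;\;A]$ are
$q+1$ arbitrary real linear forms vanishing at $x$.

Choose them one at a time. Each should be not identically zero on any irreducible
component of the subset of $X\setminus\{x\}$ where the previous ones vanish. Each should
also enlarge the span of the previous differentials in the cotangent space of $X$ at
$x$, until this span is the whole space. The forms vanishing at $x$ have no other
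common zero, and their differentials span the cotangent space. So the two requirements
exclude only finitely many proper subspaces, and can be met by a real form.

After $q+1$ steps, these forms and the ideal of $X$ generate a homogeneous ideal
$\mathcal I$ that defines the reduced point $x$. In large degrees a homogeneous ideal
agrees with its saturation, which here is the ideal of $x$. Hence, for some $N$, the
part $\mathcal I_N$ of degree $N$ has codimension one among the forms of that degree.
Its annihilator in the space of symmetric tensors is the complexification of
$\cV_N\cap(\ker W_A)^{\otimes N}$, which therefore has dimension one.

For this $N$, evaluate $\det\Psi$ at $M=W_A^\top W_A$. By the argument in (ii), we get a
rational function of $(\theta,A)$ that is not identically zero. It is thus nonzero
almost everywhere. The proof is finished by noting that $s(\theta)\in\cK\subseteq\ker W_A$.
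\end{proof}

\begin{remark}
The equation in (i) has the same form as the one produced by DREM. The estimation laws
of \cite{ORT,GL} can therefore be driven by $(\cY^{[N]},\Delta^{[N]})$, under their own
assumptions on $\cS$. Their scalar regressor is then bounded away from zero after $q+1$
generic measurements, instead of $p$.
\end{remark}

\section{Application to a Solar-Heated House Model}
\label{sec6}

We revisit the model of \cite{LJU}, in the form given in \cite[Section 6.1]{ORT}. Let
$y(k)$ be the storage temperature, $u(k)$ the fan control and $I_s(k)$ the solar
intensity. Put $\varrho(k):=u(k-1)/u(k-2)$. The model is \eqref{npre} with
$\Theta=\R^4$ and
\[
\Omega^\top(k)=\begin{bmatrix}
y(k-1)\\ \varrho(k)y(k-1)\\ \varrho(k)y(k-2)\\
u(k-1)I_s(k-2)\\ u(k-1)y(k-1)\\ u(k-1)y(k-2)\end{bmatrix},\qquad
\cS(\theta)=\begin{bmatrix}
1-\theta_2\\ 1-\theta_4\\ (\theta_4-1)(1+\theta_2)\\
\theta_1\theta_3\\ -\theta_1\\ \theta_1(1+\theta_2)\end{bmatrix}.
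\]
Suppose that the fan alternates, at every sample, between two distinct positive levels
$u_a$ and $u_b$. With $\zeta:=1/u_a+1/u_b$ we have $1+\varrho(k)=\zeta u(k-1)$.
Therefore
\[
\Omega(k)\,x_*=0\quad\text{for all }k,\qquad x_*:=\col(1,1,0,0,-\zeta,0).
\]
So $\Omega$ is {\em never} IE and $\Delta\equiv0$, however rich the solar intensity is.
None of the convergence results of \cite{ORT,WAN,ORA,GL} applies.

\begin{lemma}
\label{lemsolar}
Assume that, for each parity of $k$, the vectors $\col(y(k-1),y(k-2),I_s(k-2))$ span
$\R^3$. Assume also that
\[
\theta_1\,(1+\theta_2)\,[\theta_1-\zeta(1-\theta_4)]\ne0 .
\]
Then \eqref{dimone} holds with $N=2$, and $\theta$ is SI with exponent $1$ on $\R^4$.
\end{lemma}

\begin{proof}
Let $\Omega x\equiv0$. By the spanning assumption,
\[
x_1+\varrho x_2+ux_5=0,\qquad\varrho x_3+ux_6=0,\qquad x_4=0
\]
for $(\varrho,u)=(u_a/u_b,u_a)$ and for $(\varrho,u)=(u_b/u_a,u_b)$. These two pairs
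have determinant $u_a-u_b\ne0$. Hence $x_3=x_6=0$ and $x_1$ determines $(x_2,x_5)$, so
$x$ is a multiple of $x_*$. By \eqref{kernel}, $\cK$ is spanned by $s:=s(\theta)$ and
$\xi:=\col(0,x_*)$.

Number the coordinates of $\R^7$ from $0$ to $6$. The quadratic forms
\[
H_1(x):=x_2x_6-x_3x_5,\qquad H_2(x):=x_0x_3+(2x_0-x_1)x_2
\]
vanish at every $s(\vt)$, so they annihilate $\cV_2$. Direct substitution gives
\[
H_1(s+\tau\xi)=(1+\theta_2)[\theta_1-\zeta(1-\theta_4)]\,\tau,\qquad
H_2(s+\tau\xi)=(\theta_2+\theta_4)\tau-\tau^2 .
\]
An element of $\cV_2\cap\cK^{\otimes2}$ has the form
$c_0\,s\otimes s+c_1(s\otimes\xi+\xi\otimes s)+c_2\,\xi\otimes\xi$. Pairing it with
$H_1$ gives $c_1=0$. Pairing it with $H_2$ then gives $c_2=0$. This proves
\eqref{dimone}.

For $\vt\in\R^4$, put $v:=v(\vt)$ and $M_\vt:=(I-vv^\top)M(T)(I-vv^\top)$. Then
$M_\vt s(\vt)=0$ and $|M_\vt-M(T)|\le3|M(T)v|\le3d(\vt)$. The ratio
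$\cY^{[2]}/\Delta^{[2]}$ is a smooth function of $M$ near $M(T)$. By
Proposition~\ref{prodet}(i), $|\cS(\vt)-\cS(\theta)|=O(d(\vt))$ as $d(\vt)\to0$.
Finally, $\vt=\col(-\cS_5,\,1-\cS_1,\,-\cS_4/\cS_5,\,1-\cS_2)$ is a smooth function of
$\cS(\vt)$ near $\cS(\theta)$, because $\theta_1\ne0$.
\end{proof}

Consequently, the estimator \eqref{estdt} with $\omega(r)=\sqrt r$ and $\gamma=1$
recovers the four physical parameters exactly, in finitely many steps. It does so from
any initial estimate, with no prior bounds and with no increase in any individual error.
Proposition~\ref{prodet} gives an explicit alternative, based on a determinant of order
at most $28$. The spanning assumption is mild: if $\theta_1\theta_3\ne0$, then
$I_s(k-2)$ can give $y(k)$ any value, so the assumption holds for generic intensity
records.

\section{Conclusions}
\label{sec7}

A factorizable NPRE admits a globally convergent estimator that is continuous in the
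data and has a non-increasing error if and only if its parameters are stably
identifiable. Neither monotonicity of the parameterization nor interval excitation of
the regressor is needed. The following questions remain open.
\begin{enumerate}[{\bf R1}]
\item The implementations of Section~\ref{sec5} may be expensive. It would be useful to
find classes of mappings with short closed forms, and to bound the order $N$ in
Proposition~\ref{prodet}.
\item Our results concern estimation. They apply to data collected in closed loop, as
long as its solutions exist, but do not by themselves prove stability of a
certainty-equivalent controller.
\item The parameters were assumed constant. The tracking properties of the filter in
Remark~\ref{remforget} have not been analyzed.
\end{enumerate}

\begin{thebibliography}{99}\small

\bibitem{ANN} A. M. Annaswamy, F. P. Skantze and A.-P. Loh, Adaptive control of
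continuous time systems with convex/concave parametrization, {\em Automatica}, 34, 1998.

\bibitem{ARA} S. Aranovskiy, A. Bobtsov, R. Ortega and A. Pyrkin, Performance
enhancement of parameter estimators via dynamic regressor extension and mixing,
{\em IEEE Trans. Automatic Control}, 62, 2017.

\bibitem{BM} E. Bierstone and P. D. Milman, Semianalytic and subanalytic sets,
{\em Publ. Math. IH\'ES}, 67, 1988.

\bibitem{BCR} J. Bochnak, M. Coste and M.-F. Roy, {\em Real Algebraic Geometry},
Springer, 1998.

\bibitem{BOU} M. Bouss\'e, N. Vervliet, I. Domanov, O. Debals and L. De Lathauwer,
Linear systems with a canonical polyadic decomposition constrained solution: algorithms
and applications, {\em Numer. Linear Algebra Appl.}, 25, 2018.

\bibitem{CAK} C. Cao, A. M. Annaswamy and A. Koji\'c, Parameter convergence in
nonlinearly parameterized systems, {\em IEEE Trans. Automatic Control}, 48, 2003.

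\bibitem{CAO} G. Cao, S. Wang, M. Guay, J. Wang, Z. Duan and M. M. Polycarpou, Partial
excitation in parameter learning, arXiv:2503.02235.

\bibitem{DZ} A. L. Dontchev and T. Zolezzi, {\em Well-Posed Optimization Problems},
Springer, 1993.

\bibitem{GL} A. Glushchenko and K. Lastochkin, Monotonous parameter estimation of one
class of nonlinearly parameterized regressions without overparameterization,
arXiv:2212.12184.

\bibitem{GL2} A. Glushchenko and K. Lastochkin, Relaxation of conditions for
convergence of dynamic regressor extension and mixing procedure, arXiv:2112.04548.

\bibitem{HAR} P. Hartman, {\em Ordinary Differential Equations}, Wiley, 1964.

\bibitem{JW} L. Jaulin and E. Walter, Set inversion via interval analysis for nonlinear
bounded-error estimation, {\em Automatica}, 29, 1993.

\bibitem{JLV} N. Johnston, B. Lovitz and A. Vijayaraghavan, Computing linear sections
of varieties: quantum entanglement, tensor decompositions and beyond, arXiv:2212.03851.

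\bibitem{KRE} G. Kreisselmeier, Adaptive observers with exponential rate of
convergence, {\em IEEE Trans. Automatic Control}, 22, 1977.

\bibitem{LIU} X. Liu, R. Ortega, H. Su and J. Chu, Immersion and invariance adaptive
control of nonlinearly parameterized nonlinear systems, {\em IEEE Trans. Automatic
Control}, 55, 2010.

\bibitem{LJU} L. Ljung, {\em System Identification: Theory for the User}, Prentice
Hall, 1987.

\bibitem{LG} L. Ljung and T. Glad, On global identifiability for arbitrary model
parametrizations, {\em Automatica}, 30, 1994.

\bibitem{LSZ} M. Luby, A. Sinclair and D. Zuckerman, Optimal speedup of Las Vegas
algorithms, {\em Information Processing Letters}, 47, 1993.

\bibitem{ORT} R. Ortega, V. Gromov, E. Nu\~no, A. Pyrkin and J. G. Romero, Parameter
estimation of nonlinearly parameterized regressions without overparameterization nor
persistent excitation: application to system identification and adaptive control,
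arXiv:1910.08016, 2019. Journal version in {\em Automatica}, 127, 109544, 2021.
Numbered references are to the arXiv version.

\bibitem{ORA} R. Ortega, J. G. Romero and S. Aranovskiy, A new least squares parameter
estimator for nonlinear regression equations with relaxed excitation conditions and
forgetting factor, {\em Systems \& Control Letters}, 169, 105377, 2022.

\bibitem{RG} J. L. Rigal and J. Gaches, On the compatibility of a given solution with
the data of a linear system, {\em J. ACM}, 14, 1967.

\bibitem{RW} R. T. Rockafellar and R. J.-B. Wets, {\em Variational Analysis}, Springer,
1998.

\bibitem{SYC} T. Sauer, J. A. Yorke and M. Casdagli, Embedology, {\em J. Statistical
Physics}, 65, 1991.

\bibitem{SHU} B. O. Shubert, A sequential method seeking the global maximum of a
function, {\em SIAM J. Numerical Analysis}, 9, 1972.

\bibitem{TYU} I. Y. Tyukin, E. Steur, H. Nijmeijer and C. van Leeuwen, Adaptive
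observers and parameter estimation for a class of systems nonlinear in the parameters,
{\em Automatica}, 49, 2013.

\bibitem{WAN} L. Wang, R. Ortega, A. Bobtsov, J. G. Romero and B. Yi, Identifiability
implies robust, globally exponentially convergent on-line parameter estimation,
{\em Int. J. Control}, 2024.

\bibitem{YFO} B. Yi, L. Fang and R. Ortega, On the solvability of parameter
estimation-based observers for nonlinear systems, arXiv:2603.09076, 2026.

\end{thebibliography}
\end{document}
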